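# A Theory of Gated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient gating moves a parameter only when its gradient is statistically significant. It has been proposed as a way to train on population risk without validation data, on the strength of a one-step argument with fresh samples. We determine what gating does when $n$ examples are reused for any number of epochs. Normalize each of the $d$ gradient coordinates by the square root of a bound on the loss curvature in that coordinate, and move it only when it reaches $\tau/\sqrt n$. Then, for every smooth architecture, bounded loss and data distribution, the decrease in population risk equals the decrease in training loss up to a factor $1\pm O(\sqrt{\log d}/\tau)$, at all times. This error is optimal. On random labels there is a sharp threshold at $\tau=\sqrt{2\log(d/n)}$: above it no architecture obeying the curvature bounds can memorize, and below it a linear model does. The signal-to-noise gate has the same threshold on linear models. At its proposed level $\tau=1$ it fits all but $O(1)$ random labels, and one hidden unit defeats it at levels up to nearly $n^{1/6}$. The main tool extends the basic noise inequality of the Lasso to arbitrary nonlinear models, using only the diagonal of the Hessian.

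## 1 Introduction

Large networks can fit random labels (Zhang et al., 2017), so a falling training loss says little by itself about the population. A recurring proposal is to repair this inside the optimizer, by moving only those parameters whose gradients stand out from sampling noise. Litman and Guo (2026) derive such a signal-to-noise (SNR) gate from a leave-one-out expansion and call the method population-risk training. Their derivation needs the batch to be independent of the current weights. As they note, this fails once examples are replayed. Can a gate tie training loss to population risk for an entire run, whatever the architecture?

We show that it can, and we find the level and the normalization that are needed. A gate acts as dry friction: each unit of $\ell_1$ distance travelled costs a fixed amount of training loss. We prove that a unit of $\ell_1$ distance can create only $O(\sqrt{\log d/n})$ of generalization gap, for any model with bounded coordinatewise curvature. When the first rate exceeds the second by a large factor, almost all of the training progress is real. A significance level of the order used for one look at $d$ gradients therefore suffices for unlimited adaptive looks.

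The normalization matters. Agreement among per-example gradients gives no protection in general, even when it is unanimous. A network can record the sample at a small scale and then amplify the record along a direction on which every example agrees. Table 1 summarizes the results.

| | $\tau$ below $\sqrt{2\log(d/n)}$ | $\tau$ above $\sqrt{2\log(d/n)}$ |
|---|---|---|
| **SNR gate** | Fits all but $O(\tau^2)$ random labels (Theorem 5.2) | Protects linear models (Theorem 5.2); fails with one hidden unit (Proposition 5.3) |
| **Curvature gate** | A linear model memorizes (Theorem 5.1) | No architecture fits random labels (Theorem 5.1); on general data the worst-case gap has order $\sqrt{\log d}/\tau$ for $d\ge n^2$ (Theorems 4.3, 4.4) |

*Table 1: Gated training under unlimited data reuse.*

## 2 Related Work

**Gradient agreement.** Per-parameter SNR has been used to stop training (Mahsereci et al., 2017), to scale steps (Balles and Hennig, 2018), and to analyze one-step generalization (Liu et al., 2020). Chatterjee (2020) and Parascandolo et al. (2021) showed experimentally that suppressing directions of disagreement reduces memorization; Koyun (2026) tests a recent variant. Friedman and Popescu (2004) observed that thresholded gradient descent imitates the Lasso in linear models. We know of no earlier guarantee for such gates that covers general nonconvex models under unlimited reuse.

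**Data reuse.** Han and Imaizumi (2025) estimate test error along gradient descent for networks of bounded width, with independent features and single-index labels. Lovig (2026) modifies gradient descent so that training and test errors agree asymptotically on Gaussian mixtures. Our coupling theorem is finite-sample and has no data model. Adaptive data analysis obtains distribution-free guarantees by perturbing or rounding what is revealed (Dwork et al., 2015; Blum and Hardt, 2015), whereas our updates may use exact gradients. The idea that accepted improvements pay for further tests appears in Blum and Hardt's Ladder and in alpha-investing (Foster and Stine, 2008).

**$\ell_1$ complexity and flatness.** Deviation bounds of order $\|w\|_1\sqrt{\log d/n}$ underlie the theory of the Lasso. They usually rely on the loss being a Lipschitz function of a few linear predictors (van de Geer, 2013). Bounded partial derivatives alone are insufficient, even for convex losses (Feldman, 2016). Network bounds such as that of Bartlett et al. (2017) use the layered structure, and Tsuzuku et al. (2020) weight parameters by the Hessian diagonal in a PAC-Bayes analysis.

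Our rounding arguments descend from Maurey's method (Pisier, 1981). Barron et al. (2008) used that method to justify $\ell_1$-penalized likelihood, and González et al. (2024) extended it to smooth functions. The closest result to our Lemma D.1 is the regret bound of Miyaguchi and Yamanishi (2019) for smooth logarithmic losses on $\ell_1$ balls. They bound the full Hessian, whose norm can exceed its largest diagonal entry by a factor of $d$. To our knowledge, Theorem 4.2 is new.

## 3 Gated Dynamics: Loss Decrease Pays for Distance

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$, and let the loss $\ell(w,z)\ge0$ be $C^2$ in $w\in\mathbb R^d$. The architecture is absorbed into $\ell$. Write $L_S$ and $L_{\mathcal D}$ for the training loss and the population risk. Fix an initialization $w_0$ and numbers $\beta_1,\dots,\beta_d>0$, independently of $S$. Set
$$
\Delta_S(w)=L_S(w_0)-L_S(w),\qquad
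\Delta_{\mathcal D}(w)=L_{\mathcal D}(w_0)-L_{\mathcal D}(w),\qquad
R(w)=\sum_k\sqrt{\beta_k}\,|w_k-w_{0,k}|.
$$
Let $g_{ik}=\partial_k\ell(w,z_i)$ and $\bar g_k=\partial_kL_S(w)$. Throughout, $\theta=\tau/\sqrt n$, and $C,c$ denote positive absolute constants.

**Definition 3.1 (Gated runs).** A *gated run* at level $\tau$ is a locally absolutely continuous path from $w_0$ such that, for almost every $t$ and every $k$,
$$
\dot w_k\,\bar g_k\le0,\qquad\text{and}\qquad \dot w_k=0\ \text{ unless }\ |\bar g_k|\ge\theta s_k .
$$
The *SNR gate* uses $s_k^2=\frac1n\sum_ig_{ik}^2$. The *curvature gate* uses $s_k^2=\beta_k$. A gate is *open* when $|\bar g_k|>\theta s_k$. A *plain gated flow* also has $\dot w_k=-\bar g_k$ on open gates and $|\dot w_k|\le|\bar g_k|$ elsewhere.

The speeds in a gated run are arbitrary. They may depend on the data and the past, so every adaptive nonnegative diagonal preconditioner is covered.

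On the full sample, the rule of Litman and Guo is $\bar g_k^2>\sigma_k^2/(n-1)$, where $\sigma_k^2=\frac1n\sum_ig_{ik}^2-\bar g_k^2$. Rearranging shows that this is the SNR gate at level $\tau=1$.

**Lemma 3.2 (Friction).** *Every point $w$ of a curvature-gated run satisfies $\Delta_S(w)\ge\theta R(w)$.*

*Proof.* Integrate $-\frac{d}{dt}L_S=\sum_k|\bar g_k||\dot w_k|\ge\theta\sum_k\sqrt{\beta_k}\,|\dot w_k|$. ∎

This is the standard energy estimate for dry friction (Adly and Attouch, 2020). The statistical question is how much overfitting a distance $R$ can buy.

## 4 Train-Test Coupling under Data Reuse

**Definition 4.1 (Regular points).** The *unit neighborhood* of $w$ is $\{v:\sum_k\beta_k(v_k-w_k)^2\le1\}$. The point $w$ is *regular* if $|\partial_k^2\ell(v,z)|\le\beta_k$ for all $k$, all $z$, and all $v$ in this neighborhood.

The condition is local, and it places no bound on mixed derivatives.

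**Theorem 4.2 (Deviation inequality for arbitrary models).** *Suppose $0\le\ell\le1$ and $w_0$ is regular. With probability at least $1-\delta$, every regular $w$ satisfies*
$$
|\Delta_{\mathcal D}(w)-\Delta_S(w)|\le C\,R(w)\sqrt{\frac{\log\big(e+d/\max\{R(w),1\}^2\big)+\log(1/\delta)}{n}} .
\tag{1}
$$

*Sketch.* Round each coordinate randomly and without bias to a lattice of mesh $h$. The rounded point has description length about $(R/h)\log d$. The rounding errors are independent and centered, so the expected loss changes by at most $hR/2$, and only the Hessian diagonal enters. Chaining these expected losses over dyadic meshes gives terms of size $hR\sqrt{R\log d/(hn)}$, which sum to $R\sqrt{\log d/n}$ over $h\le1/R$. The full proof is in Appendix B. ∎

**Theorem 4.3 (Train-test coupling).** *On the event of Theorem 4.2, every regular point $w$ of every curvature-gated run at level $\tau$ satisfies*
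$$
|\Delta_{\mathcal D}(w)-\Delta_S(w)|\le\frac{C\sqrt{\log(ed/\delta)}}{\tau}\;\Delta_S(w).
\tag{2}
$$
*The left side is also at most $C\tau^{-1}\sqrt{\log(e+d\tau^2/n)+\log(1/\delta)}$.*

*Proof.* Lemma 3.2 gives $R(w)\le\sqrt n\,\Delta_S(w)/\tau$, and (1) then gives (2). For the second bound, use $R(w)\le\sqrt n/\tau$ and the fact that $x\log(e+d/x)$ is increasing. ∎

The number of epochs does not appear, and the tangent kernel may change arbitrarily along the run. At level $\tau=C\varepsilon^{-1}\sqrt{\log(ed/\delta)}$, at least a fraction $1-\varepsilon$ of the training progress is population progress.

The bound cannot be improved, and adding an SNR test does not help.

**Theorem 4.4 (Optimality).** *Let $n\to\infty$ with $d\ge n^2$, $\log d=o(n)$ and $1\le\tau\le c\sqrt n$. There are a distribution and a smooth loss in $[0,1]$, with $d+1$ parameters and every point regular for $\beta_k=1$, such that with probability tending to one the plain curvature-gated flow reaches*
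$$
\Delta_S(w)-\Delta_{\mathcal D}(w)\ge c\min\{1,\sqrt{\log d}/\tau\}.
$$
*Until then, whenever a parameter moves, its $n$ per-example gradients have the same sign and differ by at most a factor of two. The run therefore also passes the SNR gate at level $\sqrt n/2$.*

The proof is in Appendix C.

**Deep networks.** Consider $F=W_H\varphi(W_{H-1}\cdots\varphi(W_1x))$ with scalar output, $\|x\|_\infty\le1$ and $|\varphi|,|\varphi'|,|\varphi''|\le1$. Let the first two derivatives of the loss in $F$ be bounded by one, and let all layers have operator norm at most $B\ge1$.

Differentiate in a single weight. By induction, the preactivation $j$ layers later has first and second derivatives of Euclidean norm at most $B^j$ and $jB^{2j}$. Hence $|\partial_k^2\ell|\le HB^{2H}$, and every such network is regular for $\beta_k=H(B+1)^{2H}$. This value is independent of the width and of the input dimension.

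## 5 The Memorization Threshold

For random labels we can locate the required level exactly. Let the labels be independent fair signs, independent of the inputs. Use the logistic loss $\log(1+e^{-yF(w,x)})$ and start from $F(w_0,\cdot)=0$. The population risk is already minimal, so any decrease in training loss is memorization.

In this section $n\to\infty$, $d/n\to\infty$ and $\log d=o(n)$. All statements hold with probability tending to one. Put
$$
\tau_c=\sqrt{2\log(d/n)} .
$$
The *linear model* is $F=\langle w,x\rangle$ with $x$ uniform on $\{\pm1\}^d$, $w_0=0$ and $\beta_k=1/4$.

**Theorem 5.1 (Sharp threshold over all architectures).** *Fix $\rho>0$ and let $\tau=\rho\tau_c$.*

*(a) Let $\rho>1$, with any architecture and any inputs. Every curvature-gated run such that $\partial_k^2L_S\le\beta_k$ on the unit neighborhoods of its points has $\sup_t\Delta_S(w(t))=o(1)$. The convergence is uniform over architectures.*

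*(b) Let $\rho<1$. On the linear model, the plain curvature-gated flow reaches $\Delta_S\ge c_\rho>0$.*

Part (a) needs only an upper bound on the curvature of the training loss near the realized trajectory. Given that bound, depth and feature learning do not raise the threshold above that of logistic regression.

For the SNR gate the transition is abrupt. Let $\mathcal B=\frac1n\sum_i(1+e^{y_iF(w,x_i)})^{-2}$ be the squared error of the predicted probabilities on the training set. Initially $\mathcal B=1/4$, and at any time at most $4n\mathcal B$ labels are misclassified.

**Theorem 5.2 (The SNR gate memorizes all or nothing).** *Consider the linear model and a fixed $\rho>0$.*

*(a) If $\rho>1$, every SNR-gated run at level $\tau\ge\rho\tau_c$ has $\Delta_S=o(1)$ and $\mathcal B=1/4+o(1)$, uniformly in time.*

*(b) If $\rho<1$ and $1\le\tau\le\rho\tau_c$, the plain SNR-gated flow has $\mathcal B\le C_\rho\tau^2/n$ outside a set of times of finite measure.*

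*Part (b) also holds for $F=\sum_ja_j\varphi(\langle W_j,x\rangle)$ on the same inputs, for any width and initialization, with fixed $a_j\ne0$ and $0<\alpha\le\varphi'\le1$. There $d$ is the input dimension and the constant is $C_\rho/\alpha^2$.*

At level $\tau=1$, the gate thus fits all but a bounded number of random labels. Raising the level repairs this for the linear model, but the repair does not survive a hidden layer.

**Proposition 5.3 (One hidden unit defeats the SNR gate).** *Let $d\ge n^4$, $\tau\ge3\sqrt{\log d}$ and $\tau=o(n^{1/6})$. Take $F=a\langle v,x\rangle+b$ with loss $\frac12(F-y)^2$, starting from $(v,a,b)=(0,1,0)$. Let $x\in\{\pm1\}^d$ have independent coordinates of mean $3\tau/\sqrt n$, and let $y$ be an independent fair bit.*

*A sufficiently small gradient step on $v$, followed by the plain gated flow on $(a,b)$, is an SNR-gated run at level $\tau$. It lowers the training loss from $1/4+o(1)$ to $o(1)$, while the population risk ends at $1/4+o(1)$.*

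The proofs are in Appendices D and E.

## 6 Population Risk Training

Write $\varepsilon_n=C\sqrt{\log(ed/\delta)/n}$, with $C$ chosen so that (1) implies $|\Delta_{\mathcal D}-\Delta_S|\le\varepsilon_nR$. Theorem 4.3 controls the total progress of a run. At a higher level, each individual move descends the population risk.

**Corollary 6.1 (Population-risk descent).** *Suppose $0\le\ell\le1$, every point is regular, and $(32\varepsilon_n)^{1/3}\le\theta\le1$. With probability at least $1-\delta$, every curvature-gated run satisfies*
$$
\tfrac{d}{dt}L_{\mathcal D}\le\tfrac12\tfrac{d}{dt}L_S\le0\qquad\text{for almost every }t.
$$
*In finite time, the plain flow reaches a point where $|\partial_kL_{\mathcal D}|\le\frac32\theta\sqrt{\beta_k}$ for all $k$.*

*Proof.* Rescale so that $\beta_k=1$, and put $G=\Delta_{\mathcal D}-\Delta_S$. The derivative $\partial_kG$ is $2$-Lipschitz in $w_k$. Along the run $R\le1/\theta$, so a central difference with step $h=\theta/4$ gives
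$$
|\partial_kG|\le h+\frac{\varepsilon_n(R+h)}{h}\le\frac\theta4+\frac{8\varepsilon_n}{\theta^2}\le\frac\theta2 .
$$
A moving coordinate has $|\bar g_k|\ge\theta$. Its population gradient therefore has the same sign and at least half the size.

While a gate is open, the plain flow lowers $L_S$ at a rate bounded away from zero. It must therefore reach a point with no open gate, where $|\partial_kL_{\mathcal D}|\le3\theta/2$. ∎

The sample size needed here is logarithmic in $d$.

**A population-risk objective.** When every point is regular, $L_S+\varepsilon_nR$ bounds $L_{\mathcal D}$ from above, up to an additive term independent of $w$. Applying (1) twice shows that any minimizer $\hat w$ of this objective satisfies
$$
L_{\mathcal D}(\hat w)\le\inf_w\{L_{\mathcal D}(w)+2\varepsilon_nR(w)\}.
$$
This is the slow-rate oracle inequality of the Lasso, for an arbitrary smooth model.

**Discrete steps.** Take the step proposed by any optimizer, including Adam. Zero the coordinates that fail the curvature gate or point uphill. Then shorten the step until $L_S(w^+)\le L_S(w)+\frac12\langle\bar g,w^+-w\rangle$.

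Summing over steps gives Lemma 3.2, and hence Theorem 4.3, with $\tau/2$ in place of $\tau$. An SNR gate acquires the same guarantee if its scale $s_k^2$ is floored at $\beta_k$.

**Scope.** We analyze full-sample gradients without weight decay. We do not prove that a moving-average minibatch gate obeys Lemma 3.2. The lemma's conclusion can be checked at any checkpoint with one pass over the training set, and it is all that the proof of Theorem 4.3 uses about the run.

The bounds $\beta_k$ must be supplied in advance. In a wide network they can be much larger than the gradient variances. Theorem 4.4 shows that variances cannot replace them without further assumptions on the model.

## 7 Conclusion

A gradient gate can keep training loss and population risk together for any number of epochs and any smooth architecture. It works because it charges training loss for distance, and because coordinatewise curvature limits how much noise that distance can fit. The worst-case share of false progress has order $\sqrt{\log d}/\tau$, and the threshold for fitting random labels is $\sqrt{2\log(d/n)}$. Agreement among per-example gradients does not provide this guarantee.

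## References

- Adly, S. and Attouch, H. (2020). Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. *SIAM J. Optim.*
- Balles, L. and Hennig, P. (2018). Dissecting Adam: the sign, magnitude and variance of stochastic gradients. *ICML*.
- Barron, A., Huang, C., Li, J. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. *Festschrift for Jorma Rissanen*.
- Bartlett, P., Foster, D. and Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Chatterjee, S. (2020). Coherent gradients. *ICLR*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). The reusable holdout. *Science*.
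- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Foster, D. and Stine, R. (2008). α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*.
- Friedman, J. and Popescu, B. (2004). Gradient directed regularization for linear regression and classification. Technical report, Stanford.
- González, T., Guzmán, C. and Paquette, C. (2024). Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT*.
- Han, Q. and Imaizumi, M. (2025). Precise gradient descent training dynamics for finite-width multi-layer neural networks. arXiv:2505.04898.
- Koyun, A. (2026). Moment-guided optimizers for noisy deep learning. arXiv:2610.37712.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*
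- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Litman, E. and Guo, G. (2026). A theory of generalization in deep learning. arXiv:2605.01172.
- Liu, J. et al. (2020). Understanding why neural networks generalize well through GSNR of parameters. *ICLR*.
- Lovig, M. (2026). Decoupled descent: exact test error tracking via approximate message passing. arXiv:2604.27883.
- Mahsereci, M., Balles, L., Lassner, C. and Hennig, P. (2017). Early stopping without a validation set. arXiv:1703.09580.
- Miyaguchi, K. and Yamanishi, K. (2019). Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. *AISTATS*.
- Naszódi, M. (2019). Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.*
- Parascandolo, G., Neitz, A., Orvieto, A., Gresele, L. and Schölkopf, B. (2021). Learning explanations that are hard to vary. *ICLR*.
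- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Tsuzuku, Y., Sato, I. and Sugiyama, M. (2020). Normalized flat minima. *ICML*.
- van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. *J. Statist. Plann. Inference*.
- Zhang, C., Bengio, S., Hardt, M., Recht, B. and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. *ICLR*.

## Appendix A. Summary of Assumptions

| Assumption | Where used | Role |
|---|---|---|
| $w_0$ and $\beta$ are independent of the sample | Theorems 4.2, 5.1(a) | Fixes the rounding lattices |
| I.i.d. data and $0\le\ell\le1$ | Sections 4 and 6 | Hoeffding's inequality |
| Two-sided per-example curvature bound near $w_0$ and $w$ | Theorems 4.2, 4.3 | Controls rounding on the sample and on the population |
| Upper curvature bound for $L_S$ near the run | Theorem 5.1(a) | Controls rounding on the sample |

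In Appendices B and D we use the coordinates $\sqrt{\beta_k}(w_k-w_{0,k})$. Thus $w_0=0$, $\beta_k=1$, $R(w)=\|w\|_1$, and unit neighborhoods are Euclidean unit balls. For $u,u'\in\mathbb R^n$ we write $\langle u,u'\rangle_n=\frac1n\sum_iu_iu_i'$, with norm $\|u\|_n$.

## Appendix B. The Deviation Inequality: Proof

**Intuition.** An $\ell_1$ ball has no small cover in its own norm, so ordinary chaining is too expensive. We instead approximate each loss function by an average of loss functions at sparse lattice points. Averaging costs nothing, because the generalization gap is linear in the loss.

**Step 1: localization.** Let $\mathcal K$ be the set of regular points. It does not depend on $S$. Put $f=\min\{\operatorname{dist}(\cdot,\mathcal K),1\}$.

For every bounded $1$-Lipschitz $f$ on a Hilbert space, there is a $1$-Lipschitz function $\tilde f$ with $4$-Lipschitz gradient and $|\tilde f-f|\le1/4$. This is the regularization of Lasry and Lions (1986) with parameters $1/2$ and $1/4$.

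Compose $\tilde f$ with a fixed smooth function into $[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. The result $\chi$ equals $1$ on $\mathcal K$ and vanishes at distance $3/4$ or more from $\mathcal K$.

On the support of $\chi$ we have $|\partial_k^2\ell|\le1$. Taylor's formula with step $1/5$ and the bound $0\le\ell\le1$ give $|\partial_k\ell|\le6$ there. Hence $\partial_k(\chi\ell)$ is $C$-Lipschitz in $w_k$ on all of $\mathbb R^d$.

Replace $\ell$ by $\chi\ell/C$. It now suffices to prove (1) for all $w$, assuming that $0\le\ell\le1$ and that each $\partial_k\ell$ is $1$-Lipschitz in $w_k$.

**Step 2: rounding.** Let $[w]_h$ round each coordinate independently to a neighboring point of $h\mathbb Z$, preserving its mean. Put $N=\|[w]_h\|_1/h$. Rounding never crosses zero, so with $R=\|w\|_1$,
$$
\mathbb EN=R/h,\qquad \operatorname{Var}N\le R/h,\qquad \mathbb E\|[w]_h-w\|_2^2\le hR.
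\tag{3}
$$
Define $I_h\ell(w,z)=\mathbb E\,\ell([w]_h,z)$. Round one coordinate at a time and apply Taylor's formula. The linear terms have mean zero, so
$$
|I_h\ell(w,z)-\ell(w,z)|\le\tfrac12\mathbb E\|[w]_h-w\|_2^2 .
\tag{4}
$$
The function $I_{2h}\ell$ is affine in each coordinate on every cell of $h\mathbb Z^d$. Therefore $I_hI_{2h}=I_{2h}$.

Let $h_j=2^{-j}$ for $j\ge0$. For $v\in h_j\mathbb Z^d$, define the following functions of $z$:
$$
A_v=\ell(v,\cdot)-\ell(0,\cdot),\qquad D_{j,v}=\ell(v,\cdot)-I_{2h_j}\ell(v,\cdot).
$$
Both vanish when $v=0$, and $|A_v|\le1$. At most $\|v\|_1/h_j$ coordinates of $v$ change when it is rounded to mesh $2h_j$, each by $h_j$. So (4) gives $|D_{j,v}|\le h_j\|v\|_1/2$.

By (3) and (4), $I_h\ell(w,\cdot)\to\ell(w,\cdot)$ uniformly as $h\to0$. Telescoping gives, for any $J\ge0$,
$$
\ell(w,\cdot)-\ell(0,\cdot)=\mathbb E\,A_{[w]_{h_J}}+\sum_{j>J}\mathbb E\,D_{j,[w]_{h_j}},
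\tag{5}
$$
where the expectations are over the rounding.

**Step 3: one event for all lattices.** Let $\Gamma(N)=N\log(4e(1+d/N))$, with $\Gamma(0)=0$. This function is increasing and concave.

The number of points of $\mathbb Z^d$ with $\ell_1$ norm $N\ge1$ is at most $2^N\binom{N+d}{N}\le(2e(1+d/N))^N$. Consequently $\sum_{v\in\mathbb Z^d\setminus\{0\}}e^{-\Gamma(\|v\|_1)}\le1$. Put
$$
\phi_j(N)=\sqrt{\frac{2(\Gamma(N)+j+\log(8/\delta))}{n}} .
$$
Let $P$ and $P_n$ denote the population and sample means. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$
|(P-P_n)A_v|\le\phi_j(N),\qquad |(P-P_n)D_{j,v}|\le\tfrac12h_j^2N\phi_j(N)
\tag{6}
$$
for all $j\ge0$ and all $v\in h_j\mathbb Z^d$, where $N=\|v\|_1/h_j$.

**Step 4: summation.** Work on this event and fix $w\ne0$. Set
$$
\bar R=\max\{R,1\},\qquad J=\lceil\log_2\bar R\rceil,\qquad \Lambda=\log(e+d/\bar R^2)+\log(1/\delta).
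$$
Let $N_j=\|[w]_{h_j}\|_1/h_j$. By (3), $\mathbb EN_j^2/\mathbb EN_j\le\mathbb EN_j+1$. Jensen's inequality under the size-biased law of $N_j$ therefore gives
$$
\mathbb E[N_j\phi_j(N_j)]\le(R/h_j)\,\phi_j(\mathbb EN_j+1).
\tag{7}
$$
For $j=J+i$ we have $\mathbb EN_j+1\le2^{i+2}\bar R^2$. Concavity gives $\Gamma(2^{i+2}\bar R^2)\le2^{i+2}\Gamma(\bar R^2)$, and hence
$$
\phi_j(\mathbb EN_j+1)\le C2^{i/2}\bar R\sqrt{\Lambda/n}.
\tag{8}
$$

Apply $P-P_n$ to (5). Since $h_j\le2^{-i}/\bar R$, equations (6)–(8) bound the term with $j=J+i$ by $C2^{-i/2}R\sqrt{\Lambda/n}$. These bounds are summable.

If $R\ge1$, the first term is at most $\phi_J(\mathbb EN_J)\le CR\sqrt{\Lambda/n}$. If $R<1$, then $J=0$. Since $A_0=0$ and $N_0$ is an integer, the first term is at most $\mathbb E[N_0\phi_0(N_0)]$, which (7) and (8) bound by the same quantity. This proves Theorem 4.2. ∎

## Appendix C. Optimality: Proof

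**Intuition.** Give every coordinate a true gradient just below the threshold and a tiny amount of noise. The coordinates that pass are those with lucky sample means, although all examples agree on them. A further parameter then converts this selection into training loss.

**The loss.** Fix a smooth odd function $\psi$ with $|\psi''|\le2$. Require that $\psi'=1$ on $[-1,1]$, that $\psi'$ decreases strictly on $[1,2]$, and that $\psi'=0$ on $[2,\infty)$. Fix also a smooth nonincreasing $\omega$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Let $z$ be uniform on $\{\pm1\}^d$. The parameters are $(v,a)\in\mathbb R^d\times\mathbb R$, starting at zero. Define
$$
\ell=\tfrac12-\tfrac18\psi(a/4)
-c_0\,\omega(a)\big[\psi(\gamma\langle v,\mathbf 1\rangle)+\psi(\eta\langle v,z\rangle)\big]
-c_0\big(1-\omega(a-1)\big)\psi(\kappa\langle v,z\rangle).
$$
Choose an absolute constant $c_0<3/128$ small enough that, for all $\gamma,\eta,\kappa\in(0,1]$:

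- $\ell\in[0,1]$, and its pure second derivatives are bounded by one;
- $-\partial_a\ell\in[3/128,5/128]$ whenever $0\le a\le4$.

Assume $\theta\le c_0$. The gate of $a$ is then open throughout $[0,4]$, and its per-example gradients agree within a factor of two.

Pick an irrational $\nu$ between $\frac12\sqrt{\log d/n}$ and $\frac35\sqrt{\log d/n}$. Set
$$
\gamma=\theta/c_0-\eta\nu,\qquad \kappa=\min\{1,\gamma/(16\nu)\}.
$$
Take $\eta>0$ so small that $\gamma\ge\theta/(2c_0)$, $\eta\le\gamma/4$ and $\psi'(1+\gamma/4)<1-\eta/\gamma$.

**The sample.** Let $\bar z$ be the sample mean and $\mathcal I=\{k:\bar z_k>\nu\}$. With probability tending to one,
$$
\|\bar z\|_\infty\le4\nu,\qquad |\mathcal I|\ge d^{3/4}\ge n^{3/2}.
$$
The first bound follows from Hoeffding's inequality. For the second, inequality (10) below gives $\mathbb P(\bar z_k>\nu)\ge d^{-1/5}$, and these events are independent.

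**Selection: $a\le2$.** While $v\ge0$ and $\eta\|v\|_1\le1$,
$$
-g_{ik}=c_0\,\omega(a)\big[\gamma\psi'(\gamma\|v\|_1)+\eta z_{ik}\big].
$$
The threshold is $\theta=c_0(\gamma+\eta\nu)$. So $v_k$ can move only upward, only if $k\in\mathcal I$, and only while $\psi'(\gamma\|v\|_1)\ge1-\eta/\gamma\ge3/4$.

It follows that $\|v\|_1\le1/\gamma+1/4$, so the displayed formula stays valid. It also follows that the per-example gradients of a moving coordinate agree within a factor of two.

Until $\|v\|_1=1/\gamma$, every coordinate in $\mathcal I$ moves at a constant speed in $[\theta,2\theta]$. This takes time at most $1/(\gamma\theta|\mathcal I|)=o(1)$, during which $a<1$. Call the resulting vector $u$. It is a function of $\bar z$, and $\|u\|_2^2\le2/(\gamma^2|\mathcal I|)$.

When $a$ reaches $2$, we have $v=u+u'$, where $u'\ge0$ is supported on $\mathcal I$ and $\|u'\|_1\le1/4$.

**Conversion: $2\le a\le3$.** Given $\bar z$, the coordinates of each $z_i$ are independent with mean vector $\bar z$. Hoeffding's inequality shows that $\kappa|\langle u,z_i-\bar z\rangle|\le1/4$ for all $i$, except with probability $2ne^{-4\nu^2|\mathcal I|}=o(1)$.

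Also $\kappa\langle u,\bar z\rangle\le4\kappa\nu/\gamma\le1/4$. Thus $|\kappa\langle v,z_i\rangle|\le3/4$ for all $i$, which is inside the linear range of $\psi$. Every coordinate of $v$ then has $|\bar g_k|\le4c_0\kappa\nu<\theta$, so $v$ stays fixed.

At $a=3$, only the last term of $\ell$ depends on $z$. Its population mean is zero because $\psi$ is odd. The initial gap is zero, so
$$
\Delta_S-\Delta_{\mathcal D}=c_0\kappa\langle v,\bar z\rangle\ge c_0\kappa\nu/\gamma\ge c\min\{1,\sqrt{\log d}/\tau\}.
$$
This proves Theorem 4.4. ∎

## Appendix D. The Memorization Threshold: Proofs

**Intuition.** On random labels, a lattice point can gain only as much log-likelihood as it costs to describe. Per unit of distance, description costs about $\log(d/n)/(nh)$ and rounding costs $h/2$. The best mesh makes their sum $\tau_c/\sqrt n$. Below that rate, every well-spread residual correlates significantly with some input coordinate.

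### D.1 The cost of fitting noise

Put $\lambda=\log(d/n)+\sqrt{\log(d/n)}$ and $h=\sqrt{2\lambda/n}$. Then $h\to0$ and $h\sqrt n/\tau_c\to1$.

**Lemma D.1.** *There is $\zeta_n\to0$, depending only on $n$ and $d$, such that the following holds with probability at least $1-1/n$. If $hR(w)\le1/4$ and $\partial_k^2L_S\le1$ on the unit ball around $w$ for all $k$, then*
$$
\Delta_S(w)\le hR(w)+\zeta_n .
$$

*Proof.* For fixed $v$, we have $e^{n\Delta_S(v)}=\prod_i2/(1+e^{-y_iF(v,x_i)})$, which has mean one. Hence, for large $n$,
$$
\mathbb E\sum_{v\in h\mathbb Z^d}e^{n\Delta_S(v)-\lambda\|v\|_1/h}
=\Big(\frac{1+e^{-\lambda}}{1-e^{-\lambda}}\Big)^d\le e^{4de^{-\lambda}}=e^{o(n)}.
$$
Since $\lambda/(nh)=h/2$, Markov's inequality gives, with probability at least $1-1/n$,
$$
\Delta_S(v)\le\tfrac h2\|v\|_1+\zeta_n'\quad\text{for all }v\in h\mathbb Z^d,
\qquad \zeta_n'=\frac{4de^{-\lambda}+\log n}{n}.
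\tag{9}
$$

Fix such a sample. Round the coordinates of $w$ one at a time, with errors $\xi_k$. Halt as soon as the running sum of the $\xi_k^2$ exceeds $1/2$, and call the final point $v$.

Once $h^2\le1/2$, every segment used in the rounding lies in the unit ball around $w$. The curvature bound and (3) give $\mathbb EL_S(v)\le L_S(w)+hR/2$.

The sum $\sum_k\xi_k^2$ has mean at most $1/4$ and variance at most $h^2/4$. By Chebyshev's inequality, we halt with probability at most $4h^2$. In that case use $\Delta_S(v)\le\log2$, and otherwise use (9). Since $\mathbb E\|[w]_h\|_1=R$,
$$
\Delta_S(w)\le\mathbb E\Delta_S(v)+hR/2\le hR+\zeta_n'+4h^2 .\qquad∎
$$

**Proof of Theorem 5.1(a).** As long as $hR\le1/4$, Lemmas 3.2 and D.1 give $\theta R\le\Delta_S\le hR+\zeta_n$. Since $\theta/h\to\rho>1$, this forces $hR=O_\rho(\zeta_n)$. By continuity, $hR$ never reaches $1/4$. Hence $\Delta_S=O_\rho(\zeta_n)$ at all times. ∎

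### D.2 Spread residuals open a gate

We use two classical results.

The first is Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\gamma>0$ there is $K\ge1$ such that, for $X$ uniform on $\{\pm1\}^n$ and any unit vector $u$,
$$
\mathbb P(\langle X,u\rangle>t)\ge e^{-(1+\gamma)t^2/2}\qquad\text{whenever }K\le t\le\frac1{K\|u\|_\infty}.
\tag{10}
$$

The second is the $\varepsilon$-net theorem (Blumer et al., 1989). With probability at least $1-\delta$, an i.i.d. sample of size at least $Cq^{-1}(D\log(2/q)+\log(1/\delta))$ meets every set of probability at least $q$ in a class of VC dimension $D$. Our use of it follows Naszódi (2019).

Let $X_1,\dots,X_d\in\{\pm1\}^n$ be the columns of the input matrix.

**Lemma D.2.** *Fix $\rho<1$ and let $1\le\tau\le\rho\tau_c$. There is $K_\rho\ge1$ such that, with probability tending to one, every nonzero $u\in\mathbb R^n$ with $\|u\|_2\ge K_\rho\tau\|u\|_\infty$ satisfies $\max_k\langle X_k,u\rangle>\tau\|u\|_2$.*

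*Proof.* Choose $\gamma$ with $(1+\gamma)\rho^2<1$. Set $t=\max\{\tau,K\}$ and $K_\rho=K^2$. For large $n$, (10) shows that each halfspace $\{X:\langle X,u\rangle>t\|u\|_2\}$ in question has probability at least $q=(n/d)^{(1+\gamma)\rho^2}$.

Halfspaces have VC dimension $n+1$, and $qd/(n\log(2/q))\to\infty$. The $\varepsilon$-net theorem with $\delta=e^{-n}$ puts a column in each of them. ∎

### D.3 The remaining parts

In the rescaled coordinates the linear model is $F=2\langle w,x\rangle$. Put $m_i=y_i\langle w,x_i\rangle$ and $p_i=1-\tanh m_i\in(0,2)$. Then
$$
\Delta_S=\frac1n\sum_i(m_i-\log\cosh m_i),\qquad g_{ik}=-p_iy_ix_{ik},\qquad \mathcal B=\tfrac14\|p\|_n^2 .
$$
The SNR scale is $s_k=\|p\|_n$ for every $k$.

Using $|\tanh m|\le2|\tanh(m/2)|$ and $\log(1+x)\ge x/2$ on $[0,1]$, we get
$$
2\Delta_S(w/2)-\Delta_S(w)=\frac1n\sum_i\log\big(1+\tanh^2(m_i/2)\big)\ge\tfrac18\|p-\mathbf 1\|_n^2 .
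$$
Along a gated run $\Delta_S\ge0$. Applying Lemma D.1 to $w/2$ therefore gives
$$
\|p-\mathbf 1\|_n^2\le8hR+16\zeta_n\qquad\text{whenever }hR\le1/4.
\tag{11}
$$

**Proof of Theorem 5.1(b).** Fix $\rho'\in(\rho,1)$. Suppose $\|p\|_n>\rho/\rho'$. Then $u=(p_iy_i)_i$ has $\|u\|_2/\|u\|_\infty\ge\rho\sqrt n/2$, while $\tau_c=o(\sqrt n)$. Lemma D.2 at level $\rho'\tau_c$ gives a coordinate with
$$
|\bar g_k|>\rho'\tau_c\|p\|_n/\sqrt n>\theta.
$$
The loss then falls at a rate bounded away from zero. So at some finite time $\|p\|_n\le\rho/\rho'$.

At that time (11) gives $hR\ge(1-\rho/\rho')^2/8-o(1)$. Lemma 3.2 yields $\Delta_S\ge\theta R=(\rho+o(1))hR\ge c_\rho$. ∎

**Proof of Theorem 5.2(a).** Fix $\eta\in(0,1/4)$ with $\rho(1-3\sqrt\eta)>1$. Up to the first time that $hR=\eta$, (11) gives $s_k\ge1-3\sqrt\eta$ for large $n$. The proof of Lemma 3.2, together with Lemma D.1, gives
$$
(1-3\sqrt\eta)\,\theta R\le\Delta_S\le hR+\zeta_n .
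$$
Hence $hR=o(1)$, and that first time never comes. Lemma D.1 and (11) now give both claims. ∎

**Proof of Theorem 5.2(b).** We treat the network, which contains the linear model as a special case. Put
$$
u_i=\frac{y_i\,\varphi'(\langle W_1,x_i\rangle)}{1+e^{y_iF(w,x_i)}}.
$$
Then $\|u\|_\infty\le1$ and $\|u\|_2^2\ge\alpha^2n\mathcal B$. The per-example gradient of $W_{1k}$ is $-a_1u_ix_{ik}$, so its gate is open exactly when $|\langle X_k,u\rangle|>\tau\|u\|_2$.

Suppose $\mathcal B>K_\rho^2\tau^2/(\alpha^2n)$. Lemma D.2 provides an open gate whose gradient has magnitude at least $|a_1|/n$. The loss then falls at rate at least $a_1^2/n^2$. Since the loss is nonnegative, this can happen only for a finite total time. ∎

## Appendix E. One Hidden Unit: Proof

**Intuition.** A small common mean opens every first-layer gate, and the sampling noise passes through with it. The output bias then cancels the common part while the output weight amplifies the noise.

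**The first layer.** Put $\mu=3\tau/\sqrt n$ and $n_1=\sum_iy_i$. All estimates below hold with probability tending to one. In particular, $n_1=(1/2+o(1))n$.

At initialization, Hoeffding's inequality shows that every coordinate of $v$ has
$$
\frac{\sqrt n\,|\bar g_k|}{s_k}=\frac{|\sum_iy_ix_{ik}|}{\sqrt{n_1}}\ge\mu\sqrt{n_1}-2\sqrt{\log d}>\tau .
$$
By continuity, a short straight gradient step on $v$ is a gated run.

After this step, $F=Au(x)+b$, where $A$ is a fixed positive multiple of $a$ and $u(x)=\frac1d\sum_jy_j\langle x_j,x\rangle$. Let $u_0=\mu^2n_1\le9\tau^2$. For training inputs and for a fresh input, write
$$
u(x_i)=u_0+(1-\mu^2)y_i+e_i,\qquad u(x)=u_0+e(x).
$$
Given the labels, each error is an average of $d$ independent centered terms with range at most $2n$. Since $d\ge n^4$, Hoeffding's and Markov's inequalities give $\max_i|e_i|\le n^{-1/2}$ and $\mathbb E_xe(x)^2\le1/n$.

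**The second layer.** Let $\mathbf u=(u(x_i))_i$, let $V=\operatorname{span}\{\mathbf 1,\mathbf u\}$, and let $r=y-A\mathbf u-b\mathbf 1$. The vector $\mathbf u$ has empirical standard deviation $1/2+o(1)$, and $\|\mathbf u\|_\infty\le10\tau^2$. In the norm $\|\cdot\|_n$,
$$
\operatorname{dist}(r,V)=\operatorname{dist}(y,V)\le2n^{-1/2}.
$$
Suppose that
$$
|\langle r,\mathbf 1\rangle_n|\le\theta\|r\|_n\qquad\text{and}\qquad|\langle r,\mathbf u\rangle_n|\le10\tau^2\theta\|r\|_n .
\tag{12}
$$
Then the projection of $r$ onto $V$ has norm $O(\tau^2\theta)\|r\|_n$. As $\tau^2\theta=\tau^3/\sqrt n\to0$, it follows that $\|r\|_n\le3n^{-1/2}$.

So while $\|r\|_n>3n^{-1/2}$, one of the inequalities in (12) fails. The gate of $b$ or of $a$ is then open, with gradient bounded away from zero. The flow therefore reaches $\|r\|_n\le3n^{-1/2}$ in finite time and stays there.

From then on, comparing empirical standard deviations gives $|A|\le2$. The examples with $y_i=0$ then give $Au_0+b=o(1)$. On a fresh input, $F=Au_0+b+Ae(x)$, which tends to zero in mean square. The population risk is thus $\frac12\mathbb Ey^2+o(1)=1/4+o(1)$. This proves Proposition 5.3. ∎
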